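# An Exponential Barrier to Arc Reversal in Decision Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the cost of turning a decision network into an equivalent one. Zhang, Qi and Poole (1993) make a stepwise-decomposable decision network *smooth* by reversing arcs. We ask whether arc reversals can reach a small equivalent network, when one exists, without building a large one on the way.

In the worst case they cannot. We construct two Bayesian networks on $N$ binary variables that have exactly the same joint probability, bounded in-degree, and table entries bounded away from zero. Every sequence of equivalent networks joining them contains a node with $\Omega(N)$ parents, even if each step may rewrite $N/8$ parent sets. We also construct a decision network, with one decision observing one bit, that has a smooth equivalent of bounded in-degree, although every way of smoothing it by arc reversals creates a table of exponential size. The bounds are unconditional. They assume that the set of nodes is kept fixed.

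With deterministic nodes and frames of bounded size, the barrier appears already at in-degree two. It does not appear between Bayesian networks of in-degree one. Finally, a positive Bayesian network can be re-expanded along a given ordering, without arc reversals, in time polynomial in the sizes of the input and the output.

**Key words:** decision networks, influence diagrams, Bayesian networks, arc reversal, smoothness, lower bounds.

## 1 Introduction

A joint probability can be expanded by the chain rule in any order, and each order gives a Bayesian network. Arc reversal (Howard and Matheson 1984, Shachter 1986) is the standard way to pass from one of these networks to another. It applies Bayes' theorem to two adjacent nodes and leaves the other tables alone.

The operation has two roles in the theory of decision networks of Zhang, Qi and Poole (1993). It relates different networks of beliefs for the same decision problem. It is also the basis of their procedure SMOOTH, which removes the arcs that run from the downstream of a decision back into the observed nodes. They observe that smoothing usually adds few arcs.

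Sometimes a transformation is expensive because its result is large, and then no method can help. Our question is about the other case.

> Suppose that a small network has a small equivalent of the desired kind. Can one be reached by arc reversals through small networks only?

We give arc reversal every advantage. The reversals may be chosen with unlimited foresight. Arcs may be added at will, and an arc may be deleted whenever the numbers make it superfluous. Only the nodes and their joint probability must stay the same.

When the joint probability is faithful to some acyclic graph, a theorem of Chickering (2002) implies that any two of its networks can be joined without exceeding the larger of their in-degrees. Without faithfulness, examples on four and five variables show that greedy sequences of reversals can get stuck (Lam, Andrews and Ramsey 2022). These facts leave open whether a modest detour always suffices.

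We show that the detour may have to be exponential. Specifically, we prove the following.

1. There are two equivalent positive binary networks of bounded in-degree such that every route between them reaches in-degree linear in the number of nodes. This holds for every operation that changes the parents of at most one eighth of the nodes at a time (Theorem 1).
2. There is a positive binary decision network of bounded in-degree that has a smooth equivalent of bounded in-degree, but from which arc reversals reach no smooth equivalent without reaching linear in-degree (Theorem 2).
3. If zero probabilities and frames of bounded size are allowed, linear barriers of both kinds occur at in-degree two (Theorem 3). Between Bayesian networks of in-degree one there is no barrier (Proposition 4).
4. Given a positive Bayesian network and a target ordering, the minimal network for that ordering can be computed in time polynomial in the input and the output (Theorem 4).

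The last result shows that, once the ordering is known, the exponential cost in the first two comes from the method of transformation. Our examples are worst cases. They rely on exact numerical coincidences, and their constants are very large.

The paper has three parts. Part I describes the idea and defines the terms. Part II proves the results. Part III reviews earlier work and concludes.

# Part I. Paths between equivalent networks

Section 2 explains informally where the barrier comes from. Section 3 gives the definitions.

## 2 The barrier intuitively

Consider a Markov chain $z_1\to z_2\to\cdots\to z_N$. Reversing its arcs from left to right moves the root along the chain, and no node ever has two parents. The chain can be turned around cheaply because it has a cheap description at every intermediate stage.

We look for a probability with two cheap descriptions and none in between. Take four vectors $a,b,\ell,r$ of $n$ bits each and a sparse $n\times n$ matrix $M$, with arithmetic modulo 2. Suppose that some vector $g$ satisfies

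$$g=\ell+Ma,\qquad g=r+Mb,\qquad a+b=Mg.$$

From $(a,\ell)$ one can compute $g$, then $b$, then $r$. From $(b,r)$ one can compute $g$, then $a$, then $\ell$. In both directions each output bit depends on few input bits, so there are two sparse networks over $a,b,\ell,r$. The bits of $g$ are not nodes of either network.

Now imagine a network partway between the two. Some bits of $g$ have to be read from $r$. Reading them requires bits of $b$, which in turn require other bits of $g$. If $M$ comes from an expander, these circular dependencies cannot be resolved by looking at a few variables at a time. Sections 4 and 5 prove this.

This probability has zeros, and adding independent noise need not preserve both sparse networks. In section 6 we let the two readings of $g$ differ by one sweep of a Metropolis sampler. Such a sweep can be run backwards one coordinate at a time, so both networks survive.

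## 3 Formal definitions

All variables have finite frames, and $\pi(z)$ denotes the set of parents of $z$. A *Bayesian network* is an acyclic directed graph with a table $P(z|\pi(z))$ at each node. Its *joint probability* is the product of the tables. We do not require the graph to be connected. The network is *positive* if all its table entries are positive.

An acyclic graph $G$ *carries* a probability $P$ if $P$ is the joint probability of some Bayesian network with graph $G$. An equivalent condition is that, in a topological ordering of $G$, each node is independent of the earlier nodes given its parents (Pearl 1988).

A *decision network* also has decision nodes and value nodes. A value node has no children and holds a real function of its parents. A *policy* makes each decision node a function of its parents, and so induces a joint probability.

Two Bayesian networks are *equivalent* if they have the same variables and the same joint probability. Following Zhang, Qi and Poole, two decision networks are *equivalent* if they have the same nodes, the same parents for each decision node, and the same joint probability under every policy. It is understood that the value nodes keep their parents and functions.

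We need smoothness only for networks with a single decision node $d$. Such networks are always stepwise-decomposable. The *moral graph* is obtained by joining any two nodes with a common child and dropping directions. A node is *downstream* if the moral graph has a path from it to $d$ that avoids $\pi(d)$. The network is *smooth* if no arc leads from a downstream node into $\pi(d)$.

The *in-degree* of a network is the largest number of parents of a random node. A *$u$-path* is a sequence of networks, or of acyclic graphs, over the same nodes, in which consecutive members differ in the parent sets of at most $u$ nodes. The tables may change arbitrarily. A path of networks is *exact* if its members are all equivalent. The *peak* of a path is the largest in-degree of its members.

An arc reversal changes two parent sets, and an addition or deletion changes one. So any sequence of reversals, additions, and deletions of superfluous arcs is an exact 2-path.

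We use Shannon entropy $H$, measured in bits. Given $P$, define the *excess* of an acyclic graph $G$ by

$$\mathrm{ex}(G)=\sum_z H(z|\pi(z))-H(P).$$

If $Q$ is the joint probability of a network with graph $G$, then the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$ equals $\mathrm{ex}(G)$ plus the expected divergences between the conditional probabilities $P(z|\pi(z))$ and the tables of that network. Consequently

$$\mathrm{KL}(P\|Q)\ge \mathrm{ex}(G)\ge 0,\qquad\text{and}\qquad \mathrm{ex}(G)=0\iff G\text{ carries }P. \tag{1}$$

We also use the fact that a bit which equals 1 with probability at most $x\le 1/2$ has entropy at most $x\log_2(3/x)$.

# Part II. The cost of transforming a network

This part is organized as follows. Sections 4 and 5 attach a number to each graph and show that it avoids a wide interval. Section 6 constructs two equivalent networks on opposite sides of the interval. Section 7 treats smoothing, and section 8 treats in-degrees one and two. Section 9 gives the algorithm that dispenses with arc reversal.

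We fix the constants

$$\Delta=2^{16},\quad \gamma=\frac1{128\Delta^4},\quad c=\frac{\gamma}{2\Delta},\quad k=2\Delta^3,\quad \varepsilon=2^{-10},\quad \eta=\varepsilon^{\Delta+1}.$$

Throughout, $n$ is any multiple of 1024 with $n\ge 1/c$, and $[n]=\{1,\dots,n\}$.

## 4 Expanders

Permutations $\sigma_1,\dots,\sigma_\Delta$ of $[n]$ define a bipartite multigraph, with an edge from $i$ to $\sigma_t(i)$ for each $i$ and $t$. For $S\subseteq[n]$, let $\Gamma(S)=\bigcup_t\sigma_t(S)$. The first lemma is a standard application of the probabilistic method.

**Lemma 1** *The permutations can be chosen so that:*

1. *$\Gamma(S)$ meets $S'$ whenever $|S|\ge n/1024$ and $|S'|\ge n/32$; and*
2. *$|\Gamma(S)|\ge(\Delta-2)|S|$ whenever $|S|\le\gamma n$.*

**Proof:** Choose the permutations independently and uniformly. For fixed $S,S'$ as in the first statement, $\Gamma(S)$ misses $S'$ with probability at most $(31/32)^{\Delta n/1024}\le\exp(-2n)$. There are at most $4^n$ pairs, so the first statement fails with probability less than $1/2$.

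Now fix $S$ of size $j\le\gamma n$, and reveal the $\Delta j$ values $\sigma_t(i)$, $i\in S$, one at a time. Each repeats an earlier value with conditional probability at most $2\Delta j/n$. A violation of the second statement needs at least $2j$ repeats. The probability of a violation by some set of size $j$ is therefore at most

$$\binom nj\binom{\Delta j}{2j}\Big(\frac{2\Delta j}{n}\Big)^{2j}\le\Big(\frac{27\Delta^4j}{n}\Big)^j\le4^{-j}.$$

These bounds sum to at most $1/3$. So both statements hold with positive probability. □

Fix such permutations. Let $M$ be the matrix over $\mathbb F_2$ whose entry $M_{ij}$ is the parity of the number of edges from $i$ to $j$. Each row and each column of $M$ has at most $\Delta$ ones.

For $w\in\mathbb F_2^n$, write $\operatorname{supp}w$ for the support, $|w|$ for its size, and $\partial w=M^{\mathsf T}w$. Thus $(\partial w)_j$ is the parity of the number of edges from $\operatorname{supp}w$ to $j$.

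**Lemma 2** *Let $q\le3$, and let $K_1,\dots,K_q\subseteq[n]$ each have at least $n/16$ elements. There are sets $Z_1,\dots,Z_q$, each with fewer than $n/1024$ elements, with the following property. If $w_1,\dots,w_q\in\mathbb F_2^n$ satisfy, for every $p$,*

$$|w_p|\le\gamma n\qquad\text{and}\qquad K_p\cap\operatorname{supp}\partial w_p\subseteq\operatorname{supp}w_1\cup\dots\cup\operatorname{supp}w_q, \tag{2}$$

*then $\operatorname{supp}w_p\subseteq Z_p$ for every $p$.*

**Proof:** Begin with every $Z_p$ empty, and at all times let

$$K'_p=K_p\setminus\big(\Gamma(Z_p)\cup Z_1\cup\dots\cup Z_q\big).$$

As long as there are $p$ and $i\notin Z_p$ such that at most seven edges go from $i$ into $K'_p$, add $i$ to $Z_p$. One addition removes at most eight elements from each of $K'_1,\dots,K'_q$.

Suppose that some $Z_p$ reaches size $n/1024$. When this first happens there have been at most $3n/1024$ additions, so

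$$|K'_p|\ge n/16-24n/1024>n/32.$$

But $\Gamma(Z_p)$ misses $K'_p$, contrary to Lemma 1. Hence the process stops with every $Z_p$ smaller than $n/1024$. At that point each $i\notin Z_p$ has at least eight edges into $K'_p$.

Assume (2), and put $S_p=\operatorname{supp}w_p\setminus Z_p$. Let $n_j$ be the number of edges from $S_p$ to $j$. By Lemma 1,

$$\sum_{j\in\Gamma(S_p)}(n_j-1)\le2|S_p|.$$

So at most $4|S_p|$ of the edges from $S_p$ end at points with $n_j\ge2$. At least $8|S_p|$ of them end in $K'_p$. Therefore at least $4|S_p|$ points $j\in K'_p$ have $n_j=1$.

Such a point receives no edge from $Z_p$, so $(\partial w_p)_j=1$. By (2), it lies in the support of one of $w_1,\dots,w_q$. It lies in none of $Z_1,\dots,Z_q$, so it belongs to $S_1\cup\dots\cup S_q$. This gives

$$4|S_p|\le|S_1|+\dots+|S_q|.$$

Choosing $p$ with $|S_p|$ largest, and recalling that $q\le3$, we find that all the $S_p$ are empty. □

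## 5 Checked nodes

Let $Y$ consist of $4n$ binary variables, arranged in four *layers* $a,b,\ell,r\in\mathbb F_2^n$. Let $L$ be the set of variables in $a$ and $\ell$, and $R$ the set of those in $b$ and $r$. Define

$$g=\ell+Ma,\qquad h=r+Mb,\qquad e=g+h,\qquad f=a+b+Mg. \tag{3}$$

These four vectors are abbreviations, not nodes. The map $(a,b,\ell,r)\mapsto(a,\ell,f,e)$ is a linear bijection, since the image determines $g$, $b$, $h$ and $r$ in that order.

Let $C$ be the subspace on which $e=f=0$. It has dimension $2n$, and $(a,\ell)$ takes every value on $C$. So does $(b,r)$: given $b$ and $r$, put $a=b+Mh$ and $\ell=h+Ma$.

A *check* is a linear form that vanishes on $C$. The checks are the forms $\rho\cdot e+\nu\cdot f$ with $\rho,\nu\in\mathbb F_2^n$. By (3), this form equals $\alpha\cdot a+\beta\cdot b+\lambda\cdot\ell+\rho\cdot r$, where

$$\lambda=\rho+\partial\nu,\qquad \alpha=\nu+\partial\lambda,\qquad \beta=\nu+\partial\rho. \tag{4}$$

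A check *involves* the variables whose coefficients are nonzero. It is *short* if it involves at most $cn+1$ variables outside layer $b$. The exemption of layer $b$ will be used in section 7. Since $cn+1\le\gamma n/\Delta$, a short check satisfies

$$|\lambda|\le\gamma n,\qquad|\rho|\le\gamma n,\qquad|\nu|\le|\alpha|+\Delta|\lambda|\le\gamma n. \tag{5}$$

**Lemma 3** *Suppose $K\subseteq Y$ contains at least $n/16$ variables of layer $b$ and at least $n/8$ variables of $L$. Then the short checks that involve no variable of $K$ span a space of dimension less than $n/512$.*

**Proof:** Let $K_a,K_b,K_\ell\subseteq[n]$ be the sets of indices of the members of $K$ in the respective layers. By (4), a check avoiding $K$ satisfies

$$\partial\rho=\nu\text{ on }K_b,\qquad\partial\nu=\rho\text{ on }K_\ell,\qquad\partial\lambda=\nu\text{ on }K_a,\qquad\partial\nu=\lambda+\rho\text{ on }[n].$$

If $|K_\ell|\ge n/16$, apply Lemma 2 to the sets $K_b,K_\ell$ and the vectors $\rho,\nu$. Otherwise $|K_a|\ge n/16$, and we apply it to the sets $K_b,[n],K_a$ and the vectors $\rho,\nu,\lambda$. The displayed equations and (5) give (2).

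In both cases we obtain sets $Z_1,Z_2$, depending only on $K$, such that every short check avoiding $K$ has $\operatorname{supp}\rho\subseteq Z_1$ and $\operatorname{supp}\nu\subseteq Z_2$. The check is a linear function of $(\rho,\nu)$. So the dimension is at most $|Z_1|+|Z_2|<n/512$. □

Let $G$ be an acyclic graph over $Y$. A node $z$ is *checked* if some short check involves $z$ and otherwise only parents of $z$. We call such a check a *witness* for $z$. Let $J(G)$ be the set of checked nodes, and define

$$\Phi(G)=|J(G)\cap L|.$$

Three observations will be needed. Firstly, whether $z$ is checked depends only on $\pi(z)$, and a checked node stays checked when it gains parents. Secondly, a root is never checked, because no single variable vanishes on $C$. Thirdly, witnesses for distinct nodes are linearly independent, because their last variables in a topological ordering are distinct. In particular $|J(G)|\le2n$.

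We say that $G$ is *tight* if $|J(G)|\ge31n/16$.

**Proposition 1** *If $G$ is tight, then $\Phi(G)<n/4$ or $\Phi(G)>3n/4$.*

**Proof:** Suppose $n/4\le\Phi(G)\le3n/4$. In a topological ordering, let $J_0$ be the first $n/16$ checked nodes, and let $K=J(G)\setminus J_0$. Then $|K\cap L|\ge3n/16$. Since layer $r$ has $n$ nodes, the number of members of $K$ in layer $b$ is at least

$$\frac{31n}{16}-\frac{3n}4-n-\frac n{16}=\frac n8.$$

So Lemma 3 applies to $K$. However, every node of $K$ comes after every node of $J_0$. Witnesses for the nodes of $J_0$ are therefore $n/16$ linearly independent short checks avoiding $K$. This contradicts Lemma 3. □

**Corollary 1** *On a $u$-path of tight graphs with $u\le n/2$, if the first graph has $\Phi=0$, then every graph has $\Phi<n/4$.*

**Proof:** One step changes $\Phi$ by at most $u$, so it cannot lead from below $n/4$ to above $3n/4$. □

## 6 Two networks with one joint probability

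We now define a positive probability $P$ over $Y$. For $w\in\mathbb F_2^n$ let

$$W(w)=\varepsilon^{|w|}(1-\varepsilon)^{n-|w|}.$$

Let $\mu_i$ be column $i$ of $M$, and put

$$\kappa_i(1|w)=\varepsilon\min\Big\{1,\frac{W(w+\mu_i)}{W(w)}\Big\},\qquad\kappa_i(0|w)=1-\kappa_i(1|w).$$

For $x\in\{0,1\}$ we have

$$W(w)\,\kappa_i(x|w)=W(w+x\mu_i)\,\kappa_i(x|w+x\mu_i). \tag{6}$$

This is trivial for $x=0$. For $x=1$, both sides equal $\varepsilon\min\{W(w),W(w+\mu_i)\}$.

Put $f^0=f$ and $f^i=f^{i-1}+e_i\mu_i$. By (3),

$$f^i=a+b+M(h_1,\dots,h_i,g_{i+1},\dots,g_n)^{\mathsf T}. \tag{7}$$

Define

$$P=4^{-n}\,W(f^0)\prod_{i=1}^n\kappa_i(e_i|f^{i-1}). \tag{8}$$

Applying (6) for $i=1,\dots,n$ in turn, we also get

$$P=4^{-n}\,W(f^n)\prod_{i=1}^n\kappa_i(e_i|f^{i}). \tag{9}$$

**Proposition 2** *$P$ is the joint probability of a network $\mathcal N_L$ in which all the nodes of $L$ are roots, and of a network $\mathcal N_R$ in which all the nodes of $R$ are roots. These roots are uniformly distributed. Both networks have in-degree at most $k$, and all their entries are at least $\eta$.*

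**Proof:** For $\mathcal N_L$, use (8) and the ordering $a,\ell,b,r_1,\dots,r_n$. The factor $4^{-n}$ supplies uniform tables for $a$ and $\ell$.

The term $W(f^0)$ is a product of one factor for each $f^0_j$, and $f^0_j$ is $b_j$ plus a function of $(a,\ell)$. So this factor sums to one over $b_j$, and it serves as the table of $b_j$.

Next, $e_i$ is $r_i$ plus a function of $(a,\ell,b)$. By (7), $f^{i-1}$ depends on $r$ only through $r_1,\dots,r_{i-1}$. So $\kappa_i(e_i|f^{i-1})$ serves as the table of $r_i$.

For $\mathcal N_R$, use (9) and the ordering $b,r,a,\ell_n,\dots,\ell_1$. Here $f^n_j$ is $a_j$ plus a function of $(b,r)$, and $e_i$ is $\ell_i$ plus a function of $(b,r,a)$. The vector $f^i$ depends on $\ell$ only through $\ell_{i+1},\dots,\ell_n$. Thus the factors of (9) are again tables.

Each coordinate of each $f^i$ involves at most $2+\Delta(\Delta+1)$ variables, and $e_i$ involves at most $2\Delta+2$. The function $\kappa_i(x|w)$ reads only the at most $\Delta$ coordinates of $w$ in $\operatorname{supp}\mu_i$. Hence no table involves more than $\Delta^3+\Delta^2+4\Delta+2\le k$ variables. Finally, $\varepsilon^{\Delta+1}\le\kappa_i(1|w)\le\varepsilon$, which gives the bound on the entries. □

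Two further properties follow from (8). As $P$ depends only on $(e,f)$, it is unchanged by translation by any vector of $C$. Also, each of the $2n$ bits of $e$ and $f$ equals 1 with probability at most $\varepsilon$. Computing in the coordinates $(a,\ell,f,e)$, we obtain

$$H(P)\le2n+2n\varepsilon\log_2(3/\varepsilon)\le2n+\frac{3n}{128}. \tag{10}$$

**Lemma 4** *Let $G$ be an acyclic graph over $Y$.*

1. *If $z$ is not checked, and $A\subseteq\pi(z)$ has at most $cn$ members outside layer $b$, then under $P$ the variable $z$ is uniform and independent of $A$.*
2. *If every node has at most $cn$ parents outside layer $b$, and $\mathrm{ex}(G)\le n/32$, then $G$ is tight.*

**Proof:** On $C$, the variable $z$ is not a linear combination of the variables in $A$, for such a relation would be a witness. So some vector of $C$ is 0 on $A$ and 1 at $z$. Translation by this vector preserves $P$, fixes $A$ and flips $z$. The first statement follows.

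Under the hypotheses of the second statement, $H(z|\pi(z))=1$ for every unchecked node. By (10),

$$4n-|J(G)|\le H(P)+\mathrm{ex}(G)\le2n+\frac{7n}{128}.$$

Therefore $|J(G)|>31n/16$. □

**Theorem 1** *The equivalent networks $\mathcal N_L$ and $\mathcal N_R$ have $4n$ binary nodes, in-degree at most $k$, and entries at least $\eta$. For $u\le n/2$, every exact $u$-path between them has peak greater than $cn$. The same holds for every $u$-path between them whose members have joint probabilities $Q$ with $\mathrm{KL}(P\|Q)\le n/32$.*

**Proof:** It suffices to prove the last statement. Suppose such a path has peak at most $cn$. By (1) and Lemma 4, all its graphs are tight. Roots are not checked, so $\Phi=0$ for $\mathcal N_L$. For the same reason all the checked nodes of $\mathcal N_R$ lie in $L$, so $\Phi\ge31n/16$ there. This contradicts Corollary 1. □

In particular, some table on the path has more than $2^{cn}$ entries. Since no node can have $4n$ parents, the bound on the peak is optimal up to a constant factor.

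A large table can sometimes be stored as a small tree, whose internal vertices test parents and whose leaves hold distributions. This does not remove the barrier.

**Corollary 2** *For $u\le n/2$, every exact $u$-path between $\mathcal N_L$ and $\mathcal N_R$ contains a table for which every tree has more than $(1-\eta)^{-cn}/128$ leaves.*

**Proof:** Consider a network for $P$, with graph $G$, in which every table has a tree with at most that many leaves. We may assume that no branch tests a variable twice. Sampling from $\mathcal N_L$ in order shows that any $j$ variables take prescribed values with probability at most $(1-\eta)^j$. So in each tree, the leaves of depth greater than $cn$ have total probability at most $1/128$.

Let $z$ be unchecked. By the first part of Lemma 4, every other leaf of its tree holds the uniform distribution. Hence $H(z|\pi(z))\ge1-1/128$. Summing over the unchecked nodes gives $4n-|J(G)|\le H(P)+n/32$, and $G$ is tight by (10).

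If all the networks on the path were of this kind, Corollary 1 would be contradicted as in the theorem. □

## 7 Smoothing decision networks

Smoothing is a weaker goal than reaching a prescribed network, since any smooth equivalent will do. In the network below, smoothness asks only that a single node be a root. We show that this already forces $\Phi$ across the interval of Proposition 1.

Let $m=5n/16$ and $T=\{b_1,\dots,b_m\}$. Add binary random nodes $t_0,\dots,t_m$ to $Y$. Call the resulting set $Y^+$, and write $s=t_m$. For a parameter $\theta\in[0,1/2]$, the new nodes are generated as follows.

- To get $t_0$, draw an independent bit that equals 1 with probability $n^{-2}$, and flip it with probability $\theta$.
- To get $t_i$ for $i\ge1$, compute the bit $t_{i-1}(1-b_i)$, and flip it with probability $\theta$.

All the flips are independent. Let $\mathcal B_\theta$ be the Bayesian network obtained by attaching these nodes to $\mathcal N_L$, and let $P_\theta$ be its joint probability. The marginal of $P_\theta$ on $Y$ is $P$.

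The argument is simplest at $\theta=0$. The next lemma transfers it to a positive network.

**Lemma 5** *There is a rational $\theta\in[1/4,1/2]$ with $O(n^2)$ bits such that every acyclic graph over $Y^+$ that carries $P_\theta$ also carries $P_0$.*

**Proof:** Fix a graph and a topological ordering. The graph carries $P_\theta$ if and only if

$$P_\theta(z,B)\,P_\theta(\pi(z))=P_\theta(B)\,P_\theta(z,\pi(z))$$

for every node $z$ and all values of the variables, where $B$ is the set of nodes before $z$. These are polynomial equations in $\theta$ of degree at most $2m+2$. If the graph does not carry $P_0$, one of them fails at 0. So that graph carries $P_\theta$ for at most $2m+2$ values of $\theta$.

There are at most $2^{25n^2}$ graphs, since $|Y^+|\le5n$. Among $(2m+2)2^{25n^2}+1$ equally spaced points running from $1/4$ to $1/2$, one avoids all these values. □

Fix such a $\theta$.

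**Proposition 3** *Let $u\le n/2$. Consider a $u$-path of graphs over $Y^+$, all carrying $P_\theta$, that starts at the graph of $\mathcal B_\theta$ and ends at a graph in which $s$ is a root. Its peak is greater than $cn$.*

**Proof:** Suppose the peak is at most $cn$. By Lemma 5, every graph on the path carries $P_0$, and we take all entropies under $P_0$. For a graph $G^+$ on the path, let $G$ be the subgraph induced on $Y$.

We first show that $G$ is tight. Let $\tau=(t_0,\dots,t_m)$. Each $t_i$ equals 1 with probability at most $n^{-2}$, so $H(\tau)\le n^{-1}\log_2(3n^2)$. Since $G^+$ carries $P_0$,

$$\begin{aligned}
H(P)+H(\tau)\ \ge\ H(P_0)&=\sum_{z\in Y^+}H(z|\pi_{G^+}(z))\\
&\ge\sum_{z\in Y}H(z|\pi_G(z),\tau)\\
&\ge\sum_{z\in Y}H(z|\pi_G(z))-4nH(\tau).
\end{aligned}$$

Thus the excess of $G$ with respect to $P$ is at most

$$(4n+1)H(\tau)\le5\log_2(3n^2)\le n/32.$$

By Lemma 4, $G$ is tight. The induced graphs form a $u$-path that starts at the graph of $\mathcal N_L$. By Corollary 1, they all satisfy

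$$\Phi(G)<n/4. \tag{11}$$

From now on let $G^+$ be the last graph. Under $P_0$, the event $s=1$ has positive probability. It occurs exactly when $t_0=1$ and all the variables of $T$ are 0, and then all the $t_i$ equal 1. Since $t_0$ is independent of $Y$, the conditional probability of $Y\setminus T$ given $s=1$ is $P(\,\cdot\,|T=0)$.

As $s$ is a root, we may put it first in a topological ordering. After conditioning on $s=1$, each node is therefore still independent of the earlier nodes given its parents. Constant variables can be dropped from these independence statements. It follows that the graph $G-T$ carries $P(\,\cdot\,|T=0)$.

Every configuration $y$ of $T$ extends to a vector of $C$. Translation by that vector turns $P(\,\cdot\,|T=0)$ into $P(\,\cdot\,|T=y)$, and it only renames the values of individual variables. So $G-T$ carries $P(\,\cdot\,|T=y)$ for every $y$.

Define a graph $G^*$ over $Y$ by making the nodes of $T$ roots and giving every other node $z$ the parents $\pi_G(z)\cup T$. The variables of $T$ are independent under $P$, so $G^*$ carries $P$. The added parents all lie in layer $b$. Hence $G^*$ is tight by Lemma 4.

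The nodes of $T$ are unchecked in $G^*$, so

$$\Phi(G^*)\ge\frac{31n}{16}-(2n-m)=\frac n4.$$

Proposition 1 now gives $\Phi(G^*)>3n/4$. Since $|J(G^*)|\le2n$, we have $|J(G^*)\cap R|<5n/4$.

A node outside $T$ that is checked in $G$ is also checked in $G^*$. Therefore $|J(G)\cap R|<5n/4+m=25n/16$. But $G$ is tight, so $\Phi(G)>6n/16$. This contradicts (11). □

Turn $\mathcal B_\theta$ into a decision network $\mathcal N$ as follows. Add a binary decision node $d$ with $\pi(d)=\{s\}$. For each random node $z\ne s$, add a value node with parents $d$ and $z$, whose value is 1 if $d=z$ and 0 otherwise.

**Theorem 2** *The decision network $\mathcal N$ has $O(n)$ nodes, binary variables, and one decision node, which has one parent. Moreover:*

1. *Its in-degree is at most $k$, and its table entries are rationals of bit length polynomial in $n$, all at least $\eta$.*
2. *It has a smooth equivalent with the same bounds.*
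3. *For $u\le n/2$, every exact $u$-path from $\mathcal N$ to a smooth network has peak greater than $cn$.*

**Proof:** The first statement follows from Proposition 2 and the choice of $\theta$.

In any network equivalent to $\mathcal N$, each random node other than $s$ shares a child with $d$, and so is downstream. Hence such a network is smooth if and only if $s$ is a root.

For the second statement, attach the $t_i$ to $\mathcal N_R$ instead of $\mathcal N_L$. The $b_i$ are then independent uniform roots. Thus $t_0,\dots,t_m$ is a Markov chain, and

$$P_\theta(t_0,\dots,t_m,b_1,\dots,b_m)=P_\theta(t_m)\prod_{i=1}^mP_\theta(t_{i-1}|t_i)\,P_\theta(b_i|t_{i-1},t_i).$$

Use these tables for the $t_i$ and for $T$, and keep the other tables of $\mathcal N_R$. In the resulting network $s$ is a root. The original tables of the $t_i$ have entries at least $1/4$, so by Bayes' theorem the new entries are at least $1/16$. They are computed from products of at most $m$ matrices of size $2\times2$, so their bit length is polynomial.

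For the third statement, take any network on the path and substitute $d=0$ in its tables. By equivalence under the constant policy 0, the subgraph induced on $Y^+$ carries $P_\theta$. Proposition 3 applies to these subgraphs. □

Thus SMOOTH builds an exponential table on $\mathcal N$. So does every variant that selects its reversals differently or deletes superfluous arcs between them.

## 8 Networks of in-degree one and two

The constant $k$ is large. We now reduce the in-degree to two, at the price of deterministic nodes and larger frames.

**Theorem 3** *There are two equivalent Bayesian networks with $O(n)$ nodes, frames of size at most $2^k$, and in-degree at most two, such that every exact $u$-path between them with $u\le n/(2k)$ has peak greater than $cn/k-1$.*

*There is also a decision network within these size and in-degree bounds, having a smooth equivalent within the same bounds, such that every exact $u$-path from it to a smooth network with $u\le n/(2k)$ has peak greater than $cn/k-1$.*

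**Proof:** Start with two equivalent positive binary Bayesian networks of in-degree at most $k$. Let $V$ be their set of variables and $Q$ their joint probability. Fix a linear order on $V$.

For each parent set of either network, and each initial segment $A$ of that set with $|A|\ge2$, add a node $x_A$ whose value is the tuple of values of $A$. Identify $x_{\{y\}}$ with $y$. There are at most $(2k+1)|V|$ nodes in all.

Enlarge each of the two networks as follows. If $y$ is the last member of $A$, compute $x_A$ deterministically from the parents $x_{A-y}$ and $y$. Give each original non-root $z$ the single parent $x_{\pi(z)}$, and keep its table. The enlarged networks are acyclic, have in-degree at most two, and have the same joint probability $\hat Q$.

We show how to project any graph $\hat G$ that carries $\hat Q$ to a graph over $V$. Call the elements of $A$ the *members* of $x_A$. For a node $x$, let $B(x)$ be the set of all members of its parents. Say that $x$ *introduces* $y$ if $y$ is a member of $x$ and $y\notin B(x)$.

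Each $y\in V$ is introduced by exactly one node. Indeed, in a topological ordering, the first node having $y$ as a member introduces it. Suppose a later node $x$ did so too. Then $y$ would be a function both of $x$ and of the earlier nodes, which are independent given the parents of $x$. So $y$ would be a function of $B(x)$, contrary to the positivity of $Q$.

If $x$ introduces $y$, let the parents of $y$ be $B(x)$ together with the variables introduced by $x$ that precede $y$ in the fixed order. Call this graph $G$. List $V$ according to the positions of the introducing nodes, breaking ties by the fixed order. This is a topological ordering of $G$. The variables introduced by $x$ are jointly independent of those introduced earlier given $B(x)$, so $G$ carries $Q$.

The projection has the following properties.

1. If $\hat G$ has in-degree $j$, then $G$ has in-degree at most $k(j+1)$.
2. A $u$-path projects to a $ku$-path, because $y$ keeps its parents whenever the node that introduces it keeps its parents.
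3. The two enlarged networks project to the original ones.
4. An original node that is a root of $\hat G$ is a root of $G$.

Applying this construction to $\mathcal N_L$ and $\mathcal N_R$, we get the first claim from Theorem 1.

For the second claim, apply it to the random nodes of $\mathcal N$ and of its smooth equivalent. Then add $d$, with parent $s$, and a value node with parents $d$ and $z$ for every random node $z\ne s$, old or new. As before, an equivalent network is smooth exactly when $s$ is a root. Substitute $d=0$ along a path, project, and use Proposition 3. □

The in-degree in the first claim cannot be lowered further.

**Proposition 4** *Two equivalent Bayesian networks of in-degree at most one are joined by an exact 2-path of peak at most one.*

**Proof:** Let $Q$ be the joint probability. Give each pair $xy$ of variables the mutual information $I(x;y)$ as its weight. As in Chow and Liu (1968), the excess of a graph of in-degree at most one is $\sum_zH(z)-H(Q)$ minus the total weight of its arcs. Some such graph has excess zero. So by (1), those that carry $Q$ are exactly those whose underlying forests have maximum weight.

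By adding arcs into roots one at a time, we may turn both networks into rooted spanning trees. The root of a tree can be moved anywhere by reversing arcs that leave the current root.

Any two spanning trees of maximum weight are connected by exchanges of edges of equal weight. Consider an exchange from $F$ to $F-xy+x'y'$, where $x'$ is in the component of $x$ in $F-xy$, and $y'$ is in that of $y$. Since $F$ carries $Q$, the sequence $x',x,y,y'$ is a Markov chain. Hence

$$I(x';y')\le I(x';y)\le I(x;y)=I(x';y').$$

So $F-xy+x'y$ also has maximum weight. Move the root to the side of $x$, and change the parent of $y$ from $x$ to $x'$. Then move the root to the side of $y$, and change the parent of $x'$ from $y$ to $y'$. Every graph visited carries $Q$ and has in-degree at most one. □

## 9 Reordering without arc reversal

The lower bounds apply to methods that hold a Bayesian network for the whole probability at every stage. In this section we drop that requirement. We use a quotient instead: the old tables divided by the new tables found so far.

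Fix a reference value 0 in each frame. The following test is a form of the canonical expansion of a positive function (Besag 1974).

**Lemma 6** *Let $F=\prod_jF_j$, where $F_j$ is a positive function of a set $A_j$ of variables. If $F$ depends on a variable $y$, then there are an index $j$ and a configuration $w$, equal to 0 outside $A_j$, such that $F(w)$ changes when $y$ is reset to 0.*

**Proof:** Let $D(w)$ be the change in $\log F(w)$ when $y$ is reset to 0. It is a sum of functions of the sets $A_j$. Suppose that it vanishes at all the configurations described. We prove that $D(w)=0$ for every $w$, by induction on the size of the set $S$ of nonzero coordinates of $w$.

If $S$ lies in some $A_j$, this is the assumption. Otherwise, each summand of $D$ ignores some coordinate in $S$. Consequently

$$\sum_{B\subseteq S}(-1)^{|B|}D(w^B)=0,$$

where $w^B$ agrees with $w$ on $B$ and is 0 elsewhere. The terms with $B\ne S$ vanish by induction, so $D(w)=0$. Thus $F$ does not depend on $y$. □

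Given a positive probability $Q$ and an ordering $z_1,\dots,z_N$, the *minimal network* takes as parents of $z_i$ the earlier variables on which $Q(z_i|z_1,\dots,z_{i-1})$ depends. Every network for $Q$ with this topological ordering contains its arcs. By the *scope* of a table we mean its node together with the parents.

**Procedure REORDER:**

- Input: a positive Bayesian network with rational entries, and an ordering $z_1,\dots,z_N$ of its nodes.
- Output: the minimal network for that ordering.

For $i=N$ down to 1:

1. Let $Q_i$ denote the product of the input tables divided by the product of the output tables of $z_{i+1},\dots,z_N$, with those variables set to 0. Keep it in factored form. For a value $x$ of $z_i$ and a configuration $w$ of the earlier variables, let $F_x(w)=Q_i(w,x)/Q_i(w,0)$.
2. Make an earlier variable $y$ a parent of $z_i$ if resetting $y$ to 0 changes $F_x(w)$, for some $x$ and some $w$ that is 0 outside the scope of one of the tables in step 1.
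3. For each configuration $w$ of these parents, with the other earlier variables set to 0, output the entries $F_x(w)/\sum_{x'}F_{x'}(w)$ in lowest terms.

**Theorem 4** *REORDER computes the minimal network in time polynomial in the total bit length of its input and output.*

**Proof:** Suppose the tables of $z_{i+1},\dots,z_N$ are correct. By the chain rule, $Q_i$ is the marginal of $Q$ on $z_1,\dots,z_i$. The conditional probability of $z_i$ and the ratios $F_x$ determine one another. So the parents of $z_i$ in the minimal network are the variables on which some $F_x$ depends.

Each $F_x$ is a product of positive functions, each depending only on variables in the scope of a table in step 1. By Lemma 6, step 2 finds exactly the right parents. Step 3 then gives the right table.

For each $i$, $y$ and $x$, the number of configurations tested in step 2 is at most the total number of input and output entries. Every value of $F_x$ is obtained by multiplying and dividing at most $4N$ such entries. Step 3 sums over one frame for each row of output. So both the number of operations and the lengths of the numbers are polynomially bounded. □

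Given the ordering $b,r,a,\ell_n,\dots,\ell_1$, REORDER turns $\mathcal N_L$ into $\mathcal N_R$, less any superfluous arcs, in time polynomial in $n$. If $t_m,\dots,t_0$ are placed at the front of this ordering and REORDER is applied to the random nodes of $\mathcal N$, it smooths the decision network of Theorem 2 in polynomial time. Arc reversal needs exponentially large tables for both tasks.

# Part III. Related work and summary

## 10 Related work

Arc reversal goes back to Howard and Matheson (1984), and Shachter (1986) made it part of a general evaluation algorithm. The notions of smoothness and equivalence used here are those of Zhang, Qi and Poole (1993).

Much work has been done on choosing good sequences of reversals. Matzkevich and Abramson (1993) proposed methods for reaching a target ordering with a minimal set of arcs, and Peña (2011) corrected them. Minimality there refers to the independencies that can be read from the original graph. Madsen (2008) studies heuristics for ordering reversals during inference, and Cheuk and Boutilier (1997) reverse arcs between tree-structured tables. Theorem 1 covers all choices of sequence and all numerical independencies, and Corollary 2 covers tree-structured tables.

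The closest positive result is Theorem 4 of Chickering (2002), which proves a conjecture of Meek. Call an arc $x\to y$ *covered* if $\pi(y)=\pi(x)\cup\{x\}$. The theorem states that if every d-separation of $G'$ holds in $G$, then $G$ can be turned into $G'$ by adding arcs and reversing covered arcs. Neither operation lowers the in-degree of a graph.

Suppose now that a probability is *faithful* to $G$, meaning that its independencies are exactly the d-separations of $G$. Chickering's theorem then joins any two of its networks through $G$, with peak equal to the larger of their in-degrees. For a fixed graph, almost all tables give a faithful probability (Meek 1995). So the exact barrier of Theorem 1 is necessarily exceptional. The theorem shows that without faithfulness the peak is not bounded by any function of the two in-degrees, even for binary networks with entries bounded away from zero.

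The closest negative results that we know come from structure learning. Solus, Wang and Uhler (2021) and Lam, Andrews and Ramsey (2022) study searches over orderings that never increase the number of arcs. The latter report unfaithful examples on four and five variables on which such searches fail. Those examples limit particular greedy moves. They give no lower bound that grows with the network for paths that may add arcs, and we are not aware of an earlier bound of that kind.

Several of our tools are borrowed. The equations of section 2 form a linear three-round Feistel network (Feistel 1973) with the middle register omitted. Equation (6) is the detailed balance condition for the rule of Metropolis et al. (1953), and the reversal of a sweep by scanning in the opposite order is standard. The counting of unique neighbours in Lemma 2 comes from expander codes (Sipser and Spielman 1996). The construction of the sets $Z_p$ follows the closure arguments of proof complexity (Alekhnovich and Razborov 2001). Blocking local moves by a forbidden interval is familiar from the overlap gap method (Gamarnik 2021).

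Proposition 4 is a short consequence of the theory of Chow and Liu (1968). The expansion behind Lemma 6 underlies the Hammersley–Clifford theorem (Besag 1974), and Abbeel, Koller and Ng (2006) used it for learning. Theorem 4 is a direct application of it, included to show what the lower bounds separate.

## 11 Summary

We have asked whether small equivalent networks are joined by arc reversals through small networks. Here is what has been established.

First of all, the answer is negative for positive binary Bayesian networks of bounded in-degree. The in-degree may have to become linear in the number of nodes, even when a constant fraction of the parent sets can be rewritten at each step.

Secondly, the same cost can be forced by exact smoothing, even when there is one decision with one binary observation and a small smooth equivalent exists.

Thirdly, if deterministic nodes and bounded frames are allowed, two is the least in-degree at which equivalent Bayesian networks can be separated in this way.

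Finally, for positive networks and a given ordering, the cost can be avoided by working with quotients of tables.

Some questions remain. We have not determined the least in-degree at which *positive* networks have a linear barrier. Our lower bounds do not cover transformations that introduce new variables of their own choosing. And REORDER must be given its ordering, so we have not shown how to find a small smooth equivalent from the network alone.

## References

[1] P. Abbeel, D. Koller and A. Y. Ng (2006), Learning factor graphs in polynomial time and sample complexity, *Journal of Machine Learning Research*, 7, pp. 1743-1788.

[2] M. Alekhnovich and A. A. Razborov (2001), Lower bounds for polynomial calculus: non-binomial case, in *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*.

[3] J. Besag (1974), Spatial interaction and the statistical analysis of lattice systems, *Journal of the Royal Statistical Society, Series B*, 36, pp. 192-236.

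[4] A. Y. W. Cheuk and C. Boutilier (1997), Structured arc reversal and simulation of dynamic probabilistic networks, in *Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence*.

[5] D. M. Chickering (2002), Optimal structure identification with greedy search, *Journal of Machine Learning Research*, 3, pp. 507-554.

[6] C. K. Chow and C. N. Liu (1968), Approximating discrete probability distributions with dependence trees, *IEEE Transactions on Information Theory*, 14, pp. 462-467.

[7] H. Feistel (1973), Cryptography and computer privacy, *Scientific American*, 228(5), pp. 15-23.

[8] D. Gamarnik (2021), The overlap gap property: a topological barrier to optimizing over random structures, *Proceedings of the National Academy of Sciences*, 118(41).

[9] R. A. Howard and J. E. Matheson (1984), Influence diagrams, in *The Principles and Applications of Decision Analysis*, Vol. II, Strategic Decisions Group, Menlo Park, California.

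[10] W.-Y. Lam, B. Andrews and J. Ramsey (2022), Greedy relaxations of the sparsest permutation algorithm, in *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*. arXiv:2206.05421.

[11] A. L. Madsen (2008), New methods for marginalization in lazy propagation, in *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*.

[12] I. Matzkevich and B. Abramson (1993), Deriving a minimal I-map of a belief network relative to a target ordering of its nodes, in *Proceedings of the 9th Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.1473.

[13] C. Meek (1995), Strong completeness and faithfulness in Bayesian networks, in *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

[14] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller (1953), Equation of state calculations by fast computing machines, *Journal of Chemical Physics*, 21, pp. 1087-1092.

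[15] J. Pearl (1988), *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann.

[16] J. M. Peña (2011), Finding consensus Bayesian network structures, *Journal of Artificial Intelligence Research*, 42, pp. 661-687. arXiv:1101.1715.

[17] R. D. Shachter (1986), Evaluating influence diagrams, *Operations Research*, 34, pp. 871-882.

[18] M. Sipser and D. A. Spielman (1996), Expander codes, *IEEE Transactions on Information Theory*, 42, pp. 1710-1722.

[19] L. Solus, Y. Wang and C. Uhler (2021), Consistency guarantees for greedy permutation-based causal inference algorithms, *Biometrika*, 108, pp. 795-814. arXiv:1702.03530.

[20] N. L. Zhang, R. Qi and D. Poole (1993), A computational theory of decision networks, Technical Report 93-6, Department of Computer Science, University of British Columbia.
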